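\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\ex}{\mathbf{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\xopt}{x^{\star}}
\newcommand{\xt}[1]{\tilde{x}^{(#1)}}
\newcommand{\Lmax}{\overline{L}}
\newcommand{\cN}[1]{\mathcal{N}_{#1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\LARGE \bf A Short Convergence Proof for Inexact and Quantized\\
Semi-Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of McGlohon and Patterson for the
semi-stochastic proximal gradient method with gradient errors. Moving a linear
function from the loss to the regularizer does not change the method, and it lets
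us assume that the regularizer and all components of the loss have a common
minimizer. The theorem then follows by expanding one square and summing, as if
there were no regularizer. The proof needs no independence of the errors and gives
a slightly smaller contraction factor. We also deduce the linear convergence of
the distributed algorithm with quantized messages.
\end{abstract}

\section{Introduction}

We study the minimization of a regularized finite sum when gradients are known
only up to random errors. Such errors appear when the nodes of a network round
their messages to save bandwidth. McGlohon and Patterson~\cite{MP16} showed that
the Prox-SVRG method of Xiao and Zhang~\cite{XZ14} tolerates them: the expected
objective gap contracts in each outer iteration, up to a multiple of the total
error variance. This is their main theorem, and their rate for a quantized
distributed algorithm is an application of it.

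Without a regularizer or errors, there is a very short analysis by Johnson and
Zhang~\cite{JZ13}, who expand the squared distance to the optimum. The usual
proofs for the regularized problem do more. They bound the whole objective at the
\emph{new} iterate, using smoothness along the step. This creates an inner product
between the gradient noise and a point that depends on that noise.
In~\cite{XZ14,MP16}, this term is controlled through a gradient-mapping lemma, an
auxiliary full-gradient iterate, and nonexpansiveness of the proximal operator.
The simplest proof we know is the error-free one in the recent note of Fareed and
Lodhi~\cite{FL26}, whose one-step estimate also appears in~\cite{AY16}. It keeps
the squared step length from a three-point identity, splits the inner product, and
cancels one part against the step length by a tuned Young inequality. Noisy
variants have also been analyzed with estimate sequences~\cite{KM20}.

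In our proof this inner product never arises. After a normalization, we evaluate
the loss at the old iterate and the regularizer at the new one, and run the
calculation of~\cite{JZ13}. The outcome is the following.
\begin{itemize}
\item We prove the theorem of~\cite{MP16} without a descent inequality along the
step, a three-point identity, an auxiliary iterate, or a tuned Young inequality.
In exchange we need the normalization, whose ingredients are already inside the
variance lemmas of~\cite{XZ14,FL26}, and a one-line bound for the last iterate.
\item We use only that each error is zero-mean and uncorrelated with the current
iterate. The theorem in~\cite{MP16} is stated for uncorrelated errors, but its
proof takes them to be independent of the sampled direction. The distinction is
relevant to quantization, where the error depends on the sampled index.
\item We recover the rate of the quantized algorithm from a short second-moment
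computation.
\end{itemize}

The individual devices have earlier sources. Subtracting the tangent of each
component at the optimum, and the resulting second-moment bound, come
from~\cite{JZ13}. Evaluating loss and regularizer at consecutive iterates comes
from the analysis of forward-backward splitting and composite mirror
descent~\cite{DS09,DSST10}. Measuring the search direction from the gradient at
the optimum is done in~\cite{DBL14,GHR20}, together with nonexpansiveness, which
discards the value of the regularizer. Our contribution is the observation that,
once this value is kept, these devices give the whole theorem.

Section~\ref{prelim.sec} states the theorem and recalls dithered quantization.
Sections~\ref{problem.sec} and~\ref{algorithm.sec} describe the network problem
and algorithm of~\cite{MP16}, which Section~\ref{analysis.sec} analyzes.
Section~\ref{examples.sec} justifies two necessary corrections to the printed
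statement of the theorem, and Section~\ref{conclusion.sec} concludes. The appendix
contains the entire proof of the main theorem.

\section{Preliminaries}\label{prelim.sec}

\subsection{Inexact Semi-Stochastic Proximal Gradient Method}

The problem is to minimize
\[
G(x)=F(x)+R(x),\qquad F(x)=\frac1N\sum_{i=1}^N f_i(x),
\]
over $x\in\mR^P$, under the following conditions.

\begin{assumption}\label{f.assum}
Every $f_i:\mR^P\to\mR$ is convex and has an $L_i$-Lipschitz gradient. We put
$\Lmax=\max_i L_i$.
\end{assumption}

\begin{assumption}\label{R.assum}
The regularizer $R:\mR^P\to\mR\cup\{+\infty\}$ is proper, convex, and lower
semicontinuous.
\end{assumption}

\begin{assumption}\label{G.assum}
The sum $G$ is $\mu$-strongly convex for some $\mu>0$. In particular, its
minimizer $\xopt$ satisfies $G(x)-G(\xopt)\ge\frac{\mu}{2}\|x-\xopt\|^2$ for all
$x$.
\end{assumption}

Algorithm~\ref{svrg.alg} is the method of~\cite{MP16}. It uses the operator
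\[
\prox_{\eta R}(z)=\argmin_y\ \tfrac12\|y-z\|^2+\eta R(y).
\]
Each index $\ell$ is independent of everything that precedes it. The error
$e^{(s_t)}$ may depend on both the past and $\ell$.

\begin{algorithm}[t]
\caption{Inexact Prox-SVRG~\cite{MP16}.}\label{svrg.alg}
\begin{algorithmic}\footnotesize
\State \textbf{Input:} starting point $\xt{0}$, step size $\eta$, inner length $T$
\For{$s=0,1,\ldots$}
\State $x^{(s_0)}=\xt{s}$
\For{$t=0,\ldots,T-1$}
\State Draw a uniform index $\ell\in\{1,\ldots,N\}$
\State $v^{(s_t)}=\nabla f_\ell(x^{(s_t)})-\nabla f_\ell(\xt{s})
        +\nabla F(\xt{s})+e^{(s_t)}$
\State $x^{(s_{t+1})}=\prox_{\eta R}(x^{(s_t)}-\eta v^{(s_t)})$
\EndFor
\State $\xt{s+1}=\frac1T\sum_{t=1}^T x^{(s_t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

We denote the expected gap and the total error variance of outer iteration $s$ by
\[
\delta_s=\ex\big[G(\xt{s})-G(\xopt)\big],\quad
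\Gamma^{(s)}=\sum_{t=0}^{T-1}\ex\|e^{(s_t)}\|^2 .
\]

\begin{theorem}\label{main.thm}
Suppose that Assumptions~\ref{f.assum}--\ref{G.assum} hold, that
$0<\eta<1/(4\Lmax)$, and that each $e^{(s_t)}$ is zero-mean and uncorrelated with
$x^{(s_t)}$. For $T\ge1$, define
\begin{align*}
\alpha_0&=\frac{1}{\mu\eta(1-4\Lmax\eta)T}+\frac{4\Lmax\eta}{1-4\Lmax\eta},\\
\beta&=\frac{\eta}{(1-4\Lmax\eta)T}.
\end{align*}
Then, for all $s\ge0$,
\begin{equation}\label{rec.eq}
\delta_{s+1}\le\alpha_0\delta_s+\beta\Gamma^{(s)}.
\end{equation}
Consequently, for every $\alpha\ge\alpha_0$,
\begin{equation}\label{main.eq}
\delta_s\le\alpha^s\Big(\delta_0+\beta\sum_{i=1}^s\alpha^{-i}\Gamma^{(i-1)}\Big).
\end{equation}
\end{theorem}

We prove this in the appendix. Theorem~1 of~\cite{MP16} is the case
\begin{equation}\label{alpha.eq}
\alpha=\frac{1}{\mu\eta(1-4\Lmax\eta)T}
      +\frac{4\Lmax\eta(T+1)}{(1-4\Lmax\eta)T}<1,
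\end{equation}
and this $\alpha$ exceeds $\alpha_0$.

Our statement corrects the printed one in two places. First, convexity of the
$f_i$ is not listed in~\cite{MP16}, although it is used there through the variance
lemma of~\cite{XZ14}. Second, the $i$th term of~\eqref{main.eq} must refer to the
outer iteration that produces $\xt{i}$, which has index $i-1$. This agrees with
the recursion derived in the appendix of~\cite{MP16}, but the statement there has
$\Gamma^{(i)}$. Section~\ref{examples.sec} shows that the theorem is false if
either correction is omitted.

\subsection{Subtractively Dithered Quantization}

Given an interval length $U$, a midpoint $\overline z$, and a number of bits $n$,
let $\Delta=U/(2^n-1)$, and let $q$ round to the nearest point of
$\overline z+\Delta\mathbb Z$. A number $z$ is received as $Q(z)=q(z+\nu)-\nu$.
The dither $\nu$ is uniform on $(-\Delta/2,\Delta/2)$ and is drawn independently
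for each coordinate of each quantized vector. We need one classical fact.

\begin{lemma}[See \cite{LWV92}]\label{dither.lem}
Conditioned on everything determined before $\nu$ is drawn, including $z$ and
$\overline z$, the error $Q(z)-z$ has mean zero and variance $\Delta^2/12$.
\end{lemma}
\begin{proof}
The error is the $\Delta$-periodic sawtooth $q(y)-y$ at $y=z+\nu$. Since $y$ is
uniform over one period, the error is uniform on $(-\Delta/2,\Delta/2)$.
\end{proof}

\section{Problem Formulation}\label{problem.sec}

In the network model of~\cite{MP16}, the vector $x$ is divided among $N$ nodes, in
blocks of dimension at most $\overline m$. Let $\cN{i}$ contain node $i$ and its
neighbors, and let $D=\max_i|\cN{i}|$. The function $f_i$ depends only on the
blocks in $\cN{i}$, and so on at most $D\overline m$ coordinates. For this
application only, we add the following conditions from~\cite{MP16}.

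\begin{assumption}\label{net.assum}
Each gradient is affine, $\nabla f_i(x)=H_ix+h_i$, and $\prox_{\eta R}$ acts on
each block separately.
\end{assumption}

Thus $\|H_i\|\le\Lmax$, and $H_i$ vanishes outside the rows and columns that
belong to $\cN{i}$.

\section{Algorithm}\label{algorithm.sec}

We write Algorithm~2 of~\cite{MP16} with the states of all nodes stacked. Outer
iteration $s$ begins with neighbors exchanging quantized states, with error $a$,
and then quantized gradients, with errors $b_i$. The gradients received are
\[
\hat g_i=\nabla f_i(\xt{s}+a)+b_i,\qquad i=1,\ldots,N.
\]
In inner iteration $t$, a random node $\ell$ collects the quantized states of
$\cN{\ell}$, with error $c$, and returns its quantized gradient, with error $d$.
All nodes then take their part of a proximal step with direction
\begin{equation}\label{dir.eq}
v^{(s_t)}=\nabla f_\ell(x^{(s_t)}+c)+d-\hat g_\ell+\frac1N\sum_{i=1}^N\hat g_i .
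\end{equation}
The inner iterates are averaged as in Algorithm~\ref{svrg.alg}.

The vector $b_i$ is supported on the blocks in $\cN{i}$. The vectors $c$ and $d$
are supported on those in $\cN{\ell}$ and are new in each inner iteration. The
quantizer of type $j\in\{a,b,c,d\}$ has interval length $C_j\kappa^{(s+1)/2}$,
where $0<\kappa<1$, and its midpoint is a value already known to both parties.

\section{Algorithm Analysis}\label{analysis.sec}

We first check that Theorem~\ref{main.thm} applies.

\begin{lemma}\label{err.lem}
The distributed algorithm is an instance of Algorithm~\ref{svrg.alg} in which each
error has mean zero given the past. Moreover, $\Gamma^{(s)}\le C\kappa^{s+1}$,
where
\[
C=\frac{DT\overline m}{12(2^n-1)^2}
  \Big(\Lmax^2(C_a^2+C_c^2)+C_b^2+C_d^2\Big).
\]
\end{lemma}
\begin{proof}
Put $p=H_\ell c+d$, $u_i=H_ia+b_i$, and $\overline u=\frac1N\sum_i u_i$.
By~\eqref{dir.eq},
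\[
e^{(s_t)}=p-(u_\ell-\overline u).
\]
Given the history before $\ell$ is drawn, the $u_i$ are fixed, so
$u_\ell-\overline u$ has mean zero. Given this history and $\ell$, the vector $p$
has mean zero by Lemma~\ref{dither.lem}. This proves the first claim, and also
\[
\ex\|e^{(s_t)}\|^2=\ex\|p\|^2+\ex\|u_\ell-\overline u\|^2
\le\ex\|p\|^2+\ex\|u_\ell\|^2 .
\]
Let $\sigma^2=D\overline m\,\kappa^{s+1}/(12(2^n-1)^2)$. Since $d$ has mean zero
given $(\ell,c)$, and $b_i$ has mean zero given $a$, Lemma~\ref{dither.lem} yields
\begin{align*}
\ex\|p\|^2&\le\sigma^2(\Lmax^2C_c^2+C_d^2),\\
\ex\|u_i\|^2&\le\sigma^2(\Lmax^2C_a^2+C_b^2).
\end{align*}
Average over $i$ and sum over $t$.
\end{proof}

\begin{theorem}\label{quant.thm}
Let Assumptions~\ref{f.assum}--\ref{net.assum} hold, with $0<\eta<1/(4\Lmax)$ and
$\alpha_0\le\alpha<\kappa<1$. Then the distributed algorithm satisfies
\[
\delta_s\le\kappa^s\Big(\delta_0+\frac{\beta C}{1-\alpha/\kappa}\Big).
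\]
\end{theorem}
\begin{proof}
By~\eqref{main.eq} and Lemma~\ref{err.lem},
$\delta_s\le\alpha^s\delta_0+\beta C\kappa^s\sum_{i=1}^s(\alpha/\kappa)^{s-i}$.
Bound the sum by the full geometric series.
\end{proof}

This is Theorem~3 of~\cite{MP16}. The constant derived there has
$2\Lmax^2(C_a+C_c)+2\frac{N+1}{N}C_b+C_d$ as its last factor. Each $C_j$ in that
expression should be squared, because variances are quadratic in the interval
lengths, and the result is then at least as large as our factor.

Our quantizer, like the formula in~\cite{MP16}, rounds to an unbounded grid. An
implementation with messages of fixed length agrees with it while all values stay
in their quantization intervals, which is the hypothesis made in~\cite{MP16}. If
this holds almost surely, Theorem~\ref{quant.thm} applies to that implementation.
Otherwise, since the gap is nonnegative, the theorem bounds the expectation of the
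gap times the indicator that no overflow has occurred. As in~\cite{MP16}, we do
not prove that overflow is avoided.

\section{Examples}\label{examples.sec}

Two scalar examples, both with $\xt{0}=0$ and $\Lmax=1$, justify the corrections
noted after Theorem~\ref{main.thm}.

\emph{Convexity of the components cannot be dropped.} Take $f_1(x)=x^2/2$,
$f_2(x)=-x^2/2$, and $R(x)=\mu(x-1)^2/2$, with $\mu=0.01$, $\eta=0.1$, and no
errors. Then $G=R$ is strongly convex. The first inner loop is
\[
x_{t+1}=\frac{(1\pm\eta)x_t+\eta\mu}{1+\eta\mu},
\]
with independent uniform signs. Hence $x_t>0$ for $t\ge1$, and
$\ex x_{t+1}^2\ge r\,\ex x_t^2$ with $r=(1+\eta^2)/(1+\eta\mu)^2>1$. Since
$\xt{1}\ge x_T/T$, we get $\delta_1\to\infty$ as $T\to\infty$. But
$\delta_0=\mu/2$, and the $\alpha$ in~\eqref{alpha.eq} tends to $2/3$.

\emph{The index must be $i-1$.} Take $N=1$, $f_1(x)=x^2/2$, and $R=0$, so that
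$\delta_0=0$. Let the last error of outer iteration $0$ be a uniform random sign,
and let all other errors vanish. Then $\delta_1=\eta^2/(2T^2)>0$, while
$\Gamma^{(1)}=0$.

\section{Conclusion}\label{conclusion.sec}

Once all terms of the objective share a minimizer, Inexact Prox-SVRG can be
analyzed in the same way as unregularized SVRG. The gradient errors enter only
through their second moments and their correlation with the current iterate, and
both are easy to compute for dithered quantization. Choosing intervals that rule
out overflow is a separate question, which this argument does not address.

\appendix

\subsection*{Proof of Theorem~\ref{main.thm}}

\emph{Normalization.} Translate coordinates so that $\xopt=0$. The errors remain
zero-mean and uncorrelated with the iterates. Now make the replacements
\begin{align*}
f_i(x)&\ \leftarrow\ f_i(x)-f_i(0)-\nabla f_i(0)\tp x,\\
R(x)&\ \leftarrow\ R(x)-R(0)+g\tp x,
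\end{align*}
where $g$ is the original $\nabla F(0)$. They change $G$ only by a constant. They
do not change the iterates: a step from $x$ minimizes
$v\tp y+R(y)+\|y-x\|^2/(2\eta)$ over $y$, and $v$ loses $g$ while $R(y)$ gains
$g\tp y$. The new $f_i$ are nonnegative by convexity, and the new $R$ is
nonnegative because the original satisfies the optimality condition
$-g\in\partial R(0)$. We may therefore assume
\[
f_i\ge f_i(0)=0,\qquad R\ge R(0)=0 .
\]
Convexity and smoothness then give
\begin{gather}
F(x)\le\nabla F(x)\tp x\le\Lmax\|x\|^2,\label{F.eq}\\
\|\nabla f_i(x)\|^2\le2\Lmax f_i(x),\label{grad.eq}
\end{gather}
the latter because
$0\le f_i(x-\nabla f_i(x)/\Lmax)\le f_i(x)-\|\nabla f_i(x)\|^2/(2\Lmax)$.

\emph{One inner iteration.} Fix $s$ and write $x_t,v_t,e_t$ for
$x^{(s_t)},v^{(s_t)},e^{(s_t)}$, so that $x_0=\xt{s}$. The proximal step means
that $x_t-\eta v_t=x_{t+1}+\eta\xi$ for some $\xi\in\partial R(x_{t+1})$, and
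$\xi\tp x_{t+1}\ge R(x_{t+1})$ since $R(0)=0$. Taking squared norms,
\begin{equation}\label{prox.eq}
\|x_{t+1}\|^2+2\eta R(x_{t+1})\le\|x_t-\eta v_t\|^2 .
\end{equation}
We may suppose that $\delta_s$ and $\Gamma^{(s)}$ are finite. All expectations
below are then finite, by Assumption~\ref{G.assum} and induction
on~\eqref{prox.eq}.

To expand the right side of~\eqref{prox.eq} we need two moments. Since $\ell$ is
uniform and $\ex[e_t\tp x_t]=0$, inequality~\eqref{F.eq} gives
\[
\ex[v_t\tp x_t]=\ex[\nabla F(x_t)\tp x_t]\ge\ex F(x_t).
\]
Next, $v_t$ is the sum of $\nabla f_\ell(x_t)$, $\nabla F(x_0)-\nabla f_\ell(x_0)$,
and $e_t$. The middle term is $-\nabla f_\ell(x_0)$ centered over $\ell$, and
centering does not increase a second moment. So
$\|u+w+e\|^2\le4\|u\|^2+4\|w\|^2+2\|e\|^2$ and~\eqref{grad.eq} give
\[
\ex\|v_t\|^2\le8\Lmax\,\ex[F(x_t)+F(x_0)]+2\ex\|e_t\|^2 .
\]
Insert both bounds in~\eqref{prox.eq}, and set $\gamma=2\eta(1-4\Lmax\eta)$. As
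$\gamma R\le2\eta R$,
\begin{multline}\label{step.eq}
\ex\big[\|x_{t+1}\|^2+\gamma R(x_{t+1})+\gamma F(x_t)\big]\\
\le\ex\big[\|x_t\|^2+8\Lmax\eta^2F(x_0)+2\eta^2\|e_t\|^2\big].
\end{multline}

\emph{One outer iteration.} Sum~\eqref{step.eq} over $t=0,\ldots,T-1$. The squared
norms telescope. The left side then contains every term of
$\gamma\sum_{t=1}^T(F+R)(x_t)$ except $\gamma F(x_T)$. The remaining $\|x_T\|^2$
covers that term, by~\eqref{F.eq} and $\gamma\Lmax\le1$. Dropping
$\gamma F(x_0)\ge0$ on the left, we obtain
\[
\gamma\sum_{t=1}^T\ex G(x_t)
\le\ex\big[\|x_0\|^2+8\Lmax\eta^2TF(x_0)\big]+2\eta^2\Gamma^{(s)} .
\]
By convexity of $G$, the left side is at least $\gamma T\delta_{s+1}$. On the
right, $\|x_0\|^2\le2G(x_0)/\mu$ and $F(x_0)\le G(x_0)$. Hence
\[
\gamma T\delta_{s+1}\le\Big(\frac2\mu+8\Lmax\eta^2T\Big)\delta_s
+2\eta^2\Gamma^{(s)} .
\]
Dividing by $\gamma T$ gives~\eqref{rec.eq}, and~\eqref{main.eq} follows by
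induction on $s$. \hfill$\blacksquare$

\end{document}
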